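# Removing Regularization Is Not Free: Sharp Limits of Iterate Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterate averaging can change the ridge parameter of a least-squares model after training. Wu, Braverman and Yang (2020) showed that a stored path of stochastic gradient descent (SGD), or of Nesterov's method, can be averaged into the solution for any *stronger* $\ell_2$ penalty. We determine what the same path reveals about a *weaker* penalty. Suppose the run used weight decay $\alpha$ and its iterates fluctuate by $\delta$. For a target $\lambda>\alpha$, geometric averaging of SGD is asymptotically minimax, including the constant. For $\lambda<\alpha$, the minimax error over all estimators has order $\delta^\theta$ with $\theta<1$, and a signed average attains it. The exponent is a harmonic measure determined by the optimizer's stability region. As the condition number grows, it tends to $\frac2\pi\arccos(1-\lambda/\alpha)$ for SGD and to $\sqrt{\lambda/\alpha}$ for Nesterov's and Polyak's methods. Learning-rate and batch-size schedules do not improve the SGD exponent, and Polyak's exponent is the best among all linear methods of the same speed.

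## 1. Introduction

Choosing a regularization parameter by retraining is expensive, so one would like a single run to serve for all values. Neu and Rosasco (2018) showed that, for linear regression, a geometric average of SGD iterates estimates a ridge solution. Wu et al. (2020) extended this to learning-rate schedules, preconditioning and Nesterov's method, and bounded the random deviation of the average.

These schemes only add regularization. Training runs, however, usually contain some weight decay $\alpha$ already. The main deep learning experiments of Wu et al. use it, and their first footnote recommends it whenever the loss is not strongly convex. Tuning then calls for values on both sides of $\alpha$. With exact gradients both sides are available, because Krylov spaces are shift invariant (Frommer and Maass, 1999). With stochastic gradients, the weights that go below $\alpha$ grow exponentially and amplify the noise. We therefore ask:

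*How accurately can a stored stochastic path recover a solution with less regularization than the run itself used?*

Our answer has four parts.

1. For $\lambda>\alpha$, geometric averaging of SGD is optimal among all estimators as the noise vanishes, with the exact constant.
2. For $\lambda<\alpha$, the minimax error for SGD is $\Theta(\delta^\theta)$ with an explicit $\theta<1$. The constants are absolute for $\lambda\le\alpha/2$. At a fixed small accuracy, weight decay can thus be lowered by a factor of order $\log^2(1/\delta)$ and no more.
3. A matching power law holds for every stable heavy-ball or Nesterov method. We compute its exponent for the standard tunings.
4. Schedules do not improve the exponent of SGD. Among all linear first-order methods, we find the sharp trade-off between training speed and this exponent.

**Earlier work.** Bach (2020) and Hegde et al. (2026) reduce regularization bias by extrapolating from several regularized solutions. Scieur et al. (2016) and Bollapragada et al. (2018) give upper bounds for extrapolating perturbed iterates to the minimizer of the training objective. Wang et al. (2026) prove an information limit for merging noise-free checkpoints of non-quadratic losses. The preprint arXiv:2612.34814 shows, in a different minimax problem, that adaptive averaging weights do no better than fixed ones. We know of no earlier lower bound or sharp rate for the question above.

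Our analysis turns the choice of weights into approximation by analytic functions on the stability region of the optimizer. Power laws whose exponent is a harmonic measure are classical in numerical analytic continuation (Miller, 1970; Demanet and Townsend, 2019; Trefethen, 2020). So is the link between stationary iterations and conformal maps (Niethammer and Varga, 1983). The contribution here is to show that these objects give the minimax error of a stochastic optimization path, and to compute that error.

## 2. Preliminaries

We consider quadratic losses in arbitrary dimension $d$,
$$L(w)=\tfrac12(w-w_*)^\top\Sigma(w-w_*),\qquad 0\preceq\Sigma\preceq\beta I,\qquad \|w_*\|\le1 .$$
Other radii follow by scaling. The minimizer of $L(w)+\frac\lambda2\|w\|^2$ is $\hat w_\lambda=(\Sigma+\lambda I)^{-1}\Sigma w_*$. Training uses weight decay $\alpha>0$ and the stochastic gradients
$$g_j=\nabla L(w_j)+\alpha w_j+\xi_j .$$
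As in Wu et al., the $\xi_j$ are martingale differences with $\mathbb E\|\xi_j\|^2\le\sigma_j^2$. Unless stated otherwise, $\sigma_j=\sigma>0$. We write $E=[0,\beta]$ and $\mu=\alpha-\lambda$.

**Optimizers.** A *linear method* queries the points $w_j=-\sum_{i<j}h_{ji}g_i$, where the real numbers $h_{ji}$ are fixed in advance. The main examples are
$$z_{j+1}=z_j+\tau(z_j-z_{j-1})-\eta g_j,\qquad w_j=z_j+\tau'(z_j-z_{j-1}),\tag{1}$$
with $z_{-1}=z_0=0$ and $0\le\tau'\le\tau<1$. This family contains SGD ($\tau=0$), the heavy-ball method ($\tau'=0$) and Nesterov's method ($\tau'=\tau$).

**Estimators.** An estimator is any measurable, possibly randomized, function of $g_0,\dots,g_{k-1}$. These gradients determine $w_0,\dots,w_k$. The estimator knows the method and all scalar parameters. The minimax error is
$$M_k(\lambda)=\inf_{\tilde w}\ \sup\ \big(\mathbb E\|\tilde w-\hat w_\lambda\|^2\big)^{1/2},\qquad M_\infty=\inf_kM_k,$$
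where the supremum is over dimensions, losses and noise processes.

**Iterate averaging.** A *signed average* is an estimator $\sum_{j\le k}p_jw_j$ whose real weights sum to one and depend only on the scalar parameters. For SGD, the *geometric scheme* of Neu and Rosasco and of Wu et al. is
$$p_j=(1-\rho)\rho^j,\qquad \rho=\frac1{1+\eta(\lambda-\alpha)} .\tag{2}$$

**Stability regions.** On an eigenvalue $t$ of $\Sigma$, method (1) has the characteristic polynomial
$$D_t(x)=(x-1)(x-\tau)+\eta(t+\alpha)\big((1+\tau')x-\tau'\big).$$
Its *stability region* is the set of $t\in\mathbb C$ for which both roots lie in the open unit disc. For SGD this is the disc $|1-\eta(t+\alpha)|<1$.

Let $\Omega$ be a bounded Jordan domain that is symmetric about the real axis and contains $[-\lambda,\beta]$. Take the harmonic function on $\Omega\setminus E$ with boundary values $0$ on $E$ and $1$ on $\partial\Omega$. Its value at $-\lambda$ is denoted by $\theta(\Omega)\in(0,1)$.

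## 3. The price of removing regularization

We treat SGD first, then momentum, then general schedules and methods. A continuous-time sketch is in Section A of the Supplementary Materials.

### 3.1. The limit of an SGD path

Put
$$\delta=\sigma\sqrt{\frac{\eta}{\alpha(2-\eta\alpha)}} .$$
For the step sizes below, this is the worst-case stationary root-mean-square fluctuation of an SGD iterate.

**Theorem 1 (The limit of an SGD path).** *Consider SGD with $0<\alpha\le\beta$ and $0<\eta\le1/(\alpha+\beta)$, and let $\Omega$ be its stability region.*

1. *If $\lambda>\alpha$, the geometric scheme gives*
$$M_\infty(\lambda)\le\frac\sigma\lambda\sqrt{\frac{\eta(\lambda-\alpha)}{2+\eta(\lambda-\alpha)}} .$$
*The ratio of the two sides tends to $1$ as $\sigma\to0$.*

2. *If $0<\lambda<\alpha$ and $\delta\le1$, then with $\theta=\theta(\Omega)$,*
$$c\,\delta^\theta\le M_\infty(\lambda)\le C\,\delta^\theta .$$
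*A signed average with $k=2\lceil\log(e/\delta)/(\eta\alpha)\rceil$ achieves the upper bound. The constant $C$ is absolute. The constant $c>0$ depends only on $\lambda/\alpha$, and is absolute for $\lambda\le\alpha/2$.*

3. *Let $x_0=1-\eta\alpha$, $a=\lambda/(\alpha+x_0\mu)$ and $\ell=\beta/(\alpha+x_0\alpha+x_0\beta)$. The exponent in part 2 is*
$$\theta=\frac{I(a)}{I(1)},\qquad I(a)=\int_0^a\frac{du}{\sqrt{u(u+\ell)(1+\ell u)}} .$$
*It satisfies $0.7\sqrt{\lambda/\alpha}\le\theta\le1.5\sqrt{\lambda/\alpha}$. As $\beta/\alpha\to\infty$ with $\lambda/\alpha$ fixed,*
$$\theta\longrightarrow\frac2\pi\arccos\Big(1-\frac\lambda\alpha\Big).$$

The proof is in Section C.1.

The lower bound holds however long the run is and however the path is processed. The upper bound needs only about twice the time that SGD takes to reach its noise floor. On ill-conditioned problems, doubling the weight decay costs an error of order $\delta$, whereas halving it costs roughly $\delta^{2/3}$.

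Since the constants are absolute, we may also let $\lambda$ depend on $\delta$.

**Corollary 1.** *There is an absolute $\varepsilon_0>0$ with the following property. In the setting of Theorem 1, let $\varepsilon\le\varepsilon_0$, $\delta<1$, $\lambda\le\alpha/2$ and*
$$\lambda_*=\alpha\,\frac{\log^2(1/\varepsilon)}{\log^2(1/\delta)} .$$
*A signed average achieves error $\varepsilon$ if $\lambda\ge9\lambda_*$. No estimator does if $\lambda<\lambda_*/9$.*

Indeed, part 3 gives $\delta^\theta\le\varepsilon^2$ in the first case and $\delta^\theta>\varepsilon^{1/2}$ in the second.

**Remark.** Scheme (2) can be continued to $\lambda<\alpha$, where $\rho>1$, by using it for $j<k$ and setting $p_k=\rho^k$. This is the combination in the first conclusion of Theorem 1 of Wu et al. Its worst-case bias is
$$\max_{t\in E}\frac{t}{t+\lambda}\,\rho^k(x_0-\eta t)^k=\Theta\big((\rho x_0)^k/k\big).$$
Its worst-case standard deviation is $\Theta(\sigma\rho^k)$, since $\xi_i$ has coefficient $O(\rho^i)$ and $\xi_{k-1}$ has coefficient $-\eta\rho^k$. The best stopping time gives error $\sigma^{\theta_{\rm geo}+o(1)}$, where
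$$\theta_{\rm geo}=1-\frac{\log(1-\eta\mu)}{\log(1-\eta\alpha)}\longrightarrow\frac\lambda\alpha\qquad(\beta/\alpha\to\infty).$$
Theorem 1 raises this exponent to order $\sqrt{\lambda/\alpha}$.

### 3.2. The limit of a momentum path

Momentum changes the stability region, and hence the exponent. Write $v_\lambda=\sqrt{\lambda/(\lambda+\beta)}$.

**Theorem 2 (The limit of a momentum path).** *Fix $0<\lambda<\alpha$ and a method (1) whose stability region $\Omega$ contains $E$. Let $\theta=\theta(\Omega)$.*

1. *There are $c,C>0$, independent of $\sigma$, such that $c\sigma^\theta\le M_\infty(\lambda)\le C\sigma^\theta$ for all $\sigma\le1$. A signed average with $k\le C\log(e/\sigma)$ achieves the upper bound.*

2. *For the heavy-ball method with the tuning of Polyak (1964), namely $\sqrt\tau=\frac{1-v_\alpha}{1+v_\alpha}$ and $\eta=4/(\sqrt{\alpha+\beta}+\sqrt\alpha)^2$,*
$$\theta=\frac{\operatorname{artanh}v_\lambda}{\operatorname{artanh}v_\alpha}.$$

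3. *For Nesterov's method with $\eta=1/(\alpha+\beta)$ and $\tau=\frac{1-\sqrt{\eta\alpha}}{1+\sqrt{\eta\alpha}}$,*
$$\theta=\frac{\operatorname{artanh}(v_\lambda/\chi)}{\operatorname{artanh}(v_\alpha/\chi)},\qquad\chi=\sqrt{v_\alpha(2-v_\alpha)} .$$

*Both exponents tend to $\sqrt{\lambda/\alpha}$ as $\beta/\alpha\to\infty$ with $\lambda/\alpha$ fixed.*

The proof is in Section C.2. Since $\theta(\Omega)<1$, no stable choice of $\eta,\tau,\tau'$ gives an error proportional to the noise.

### 3.3. The limit of other schedules and optimizers

We now allow batch sizes $B_j$, fixed in advance. Thus $\sigma_j^2=\sigma^2/B_j$, and the total budget is $\sum_{j<k}B_j\le N$. Retraining at $\lambda$ with this budget gives error of order $N^{-1/2}$. Let
$$G(\lambda)=2\operatorname{artanh}v_\lambda=\operatorname{arcosh}(1+2\lambda/\beta).$$
This is the linear convergence rate of Polyak's method when the weight decay is $\lambda$.

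**Theorem 3 (The limit of other schedules and optimizers).** *Let $0<\lambda<\alpha$. The lower bounds below hold for every $k$ and every batch schedule.*

1. *Take $\alpha,\beta,\eta,\theta,c$ from Theorem 1. For SGD with any fixed learning rates $\eta_j\in[0,\eta]$, and any $N\ge\sigma^2/\alpha^2$,*
$$M_k(\lambda)\ge c\Big(\frac{\sigma}{\alpha\sqrt N}\Big)^{\theta}.$$
*A constant schedule achieves $O((\log N/N)^{\theta/2})$ as $N\to\infty$.*

2. *Suppose the noise-free iterates of a linear method satisfy $\|w_{j+1}-w_j\|\le K_0e^{-rj}$ for all $j$ and all losses in the class, where $r>G(\lambda)$. Then for every $\vartheta\in(G(\lambda)/r,1)$,*
$$M_k(\lambda)\ge c\,N^{-\vartheta/2},$$
*with $c>0$ depending only on $K_0,r,\vartheta,\alpha,\beta,\lambda,\sigma$. Polyak's method meets the hypothesis for every $r<G(\alpha)$ and achieves $O((\log N/N)^{G(\lambda)/(2G(\alpha))})$.*

The proof is in Section C.3.

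Part 1 covers the learning-rate schedules allowed in Theorem 1 of Wu et al. Part 2 says that the product of the training rate and the recovery exponent cannot exceed $G(\lambda)$. Since $\alpha$ is arbitrary, Polyak's method shows that this is sharp at every rate $r>G(\lambda)$.

## 4. Comparison of the exponents

The table evaluates the limiting formulas as $\beta/\alpha\to\infty$. An exponent $\theta$ means that each further digit of accuracy requires $1/\theta$ further digits of noise reduction.

| $\lambda/\alpha$ | SGD, continued geometric scheme | SGD, optimal | Nesterov or Polyak, optimal |
|---|---|---|---|
| 0.5 | 0.500 | 0.667 | 0.707 |
| 0.1 | 0.100 | 0.287 | 0.316 |
| 0.01 | 0.010 | 0.090 | 0.100 |

Most of the possible gain comes from better weights, and little from momentum.

## 5. Discussion

**Scope of the lower bounds.** The hard instances have independent, bounded, additive noise. Against arbitrary estimators they need dimension $O(k^2)$, at the cost of a constant factor. Against a fixed signed average, dimension two suffices. The bounds are worst-case over the bounded-variance noise class. They do not exclude gains from special structure, such as single-example gradients that reveal the feature vectors.

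**Preconditioning.** The substitution $w\mapsto Q^{1/2}w$ turns preconditioned SGD with penalty $\frac12w^\top Qw$ into the setting above. The theorems therefore apply when $\Sigma\preceq\beta Q$, with solutions measured in the $Q$-norm and noise in the $Q^{-1}$-norm.

**Non-quadratic losses.** For general smooth convex losses, the error below $\alpha$ need not vanish even without noise. In one dimension, take $L_1'(w)=\frac\beta2(w-1)$ and $L_2'(w)=L_1'(w)+\frac\beta2(w-\hat w_\alpha)_+$, where $\hat w_\alpha$ is the ridge solution of $L_1$. Gradient descent with $\eta\le1/(\alpha+\beta)$ stays in $[0,\hat w_\alpha]$, so the two paths coincide. The two ridge solutions differ for every $\lambda<\alpha$.

## 6. Conclusions

The weight decay used in training is the exact threshold for free adjustment of an SGD path. Above it, geometric averaging is asymptotically optimal. Below it, every estimator loses a fixed fraction of the available digits, and signed averaging loses no more than that. The fraction is determined by the stability region of the optimizer.

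## References

- Bach, F. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.
- Bell, S. *The Cauchy Transform, Potential Theory and Conformal Mapping.* CRC Press, 1992.
- Bollapragada, R., Scieur, D., and d'Aspremont, A. Nonlinear acceleration of momentum and primal-dual algorithms. arXiv:1810.04539, 2018.
- Demanet, L. and Townsend, A. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.
- Donoho, D. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- Frommer, A. and Maass, P. Fast CG-based methods for Tikhonov–Phillips regularization. *SIAM J. Sci. Comput.*, 1999.
- Hardy, G. H. and Littlewood, J. E. A maximal theorem with function-theoretic applications. *Acta Math.*, 1930.
- Hegde, D., Cockayne, J., and Oates, C. J. Extrapolating from regularised solutions for solving ill-conditioned linear systems in machine learning. arXiv:2606.30328, 2026.
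- Miller, K. Least squares methods for ill-posed problems with a prescribed bound. *SIAM J. Math. Anal.*, 1970.
- *Minimax limits of adaptive averaging and batching in SGD.* arXiv:2612.34814, 2026.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Neu, G. and Rosasco, L. Iterate averaging as regularization for stochastic gradient descent. *COLT*, 2018.
- Niethammer, W. and Varga, R. S. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.*, 1983.
- Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- Ransford, T. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
- Scieur, D., d'Aspremont, A., and Bach, F. Regularized nonlinear acceleration. *NeurIPS*, 2016.
- Trefethen, L. N. Quantifying the ill-conditioning of analytic continuation. *BIT*, 2020.
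- Wang, S., et al. QAM: Quadratic-accurate checkpoint merging via sequential consistency. arXiv:2609.35168, 2026.
- Wu, J., Braverman, V., and Yang, L. F. Obtaining adjustable regularization for free via iterate averaging. *ICML*, 2020.

---

# Supplementary Materials

## A. Continuous analysis

This section is motivation only, and no proof depends on it.

On an eigenvalue $t$, gradient flow has residual $e^{-(t+\alpha)T}$ at time $T$. Averaging with weights $p(T)$ replaces this residual by a Laplace transform $P(t)$. Weights of moderate size make $P$ analytic, and of moderate size, on the half-plane $\operatorname{Re}t>-\alpha$.

To recover $\hat w_\lambda$ we need $P(t)\approx-\mu/(t+\lambda)$ on the spectrum. If $\lambda>\alpha$, the pole lies outside the half-plane and equality is possible. If $\lambda<\alpha$, the pole lies inside, so accuracy on the spectrum forces $P$ to be large on the boundary.

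For $\beta=\infty$, the harmonic function that vanishes on the spectrum and equals one on the boundary is $\frac2\pi\operatorname{Re}\arccos(1+t/\alpha)$. Its value at $-\lambda$ is the limit in Theorem 1.

## B. Technical lemmas

For a linear method, define polynomials by $R_j(t)=1-(t+\alpha)\sum_{i<j}h_{ji}R_i(t)$. By induction, $\mathbb Ew_j=(I-R_j(\Sigma))\hat w_\alpha$. It is convenient to work with
$$u_j=\alpha w_j-g_j=\Sigma(w_*-w_j)-\xi_j .$$
For $q\in\mathbb R^k$, and for any function $P$ on $E$, set
$$P_q(t)=1-\sum_jq_j\big(\alpha+tR_j(t)\big),\qquad e_P(t)=\frac{t}{t+\alpha}\Big(P(t)+\frac\mu{t+\lambda}\Big),\qquad b(P)=\max_E|e_P| .$$
Since $\mathbb Eu_j=(\alpha I+\Sigma R_j(\Sigma))\hat w_\alpha$, we have
$$\hat w_\lambda-\mathbb E\sum_jq_ju_j=e_{P_q}(\Sigma)w_* .\tag{3}$$
So $b(P_q)$ is the worst-case bias of $\sum_jq_ju_j$. For method (1) this estimator is a signed average: $g_j$ is a linear combination of $w_0,\dots,w_{j+1}$, and the weight on $w_0=0$ is free.

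The first lemma reduces all estimators to linear ones. It uses a rotation argument in the style of Nemirovski and Yudin (1983). See Donoho (1994) for related reductions in statistics.

**Lemma 1.** *For every linear method and every $\lambda>0$,*
$$M_k(\lambda)^2\ge J:=\min_{q\in\mathbb R^k}\Big\{b(P_q)^2+\sum_j\sigma_j^2q_j^2\Big\}.$$

*Proof.* Let $F(q,t)=e_{P_q}(t)^2+\sum_j\sigma_j^2q_j^2$, a strongly convex quadratic in $q$. At the minimizer of $\max_tF(q,t)$, zero lies in the convex hull of the gradients at the maximizing points $t$. By Carathéodory's theorem there are $t_0,\dots,t_k\in E$ and a probability vector $\pi$ with
$$J=\min_q\sum_i\pi_iF(q,t_i).$$

In dimension $k+1+n$, take
$$\Sigma=\operatorname{diag}(t_0,\dots,t_k,0,\dots,0),\qquad w_*=(\sqrt{\pi_0},\dots,\sqrt{\pi_k},0,\dots,0).$$
Let the vectors $\xi_j/\sigma_j$ be independent and uniform on the last $n$ basis vectors and their negatives. The first block of $u_j$ is then deterministic, and its second block is $-\xi_j$.

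With probability at least $1-k^2/n$, the $\xi_j$ are pairwise orthogonal. On this event, (3) gives
$$\Big\|\hat w_\lambda-\sum_jq_ju_j\Big\|^2=\sum_i\pi_iF(q,t_i)\quad\text{for every }q.$$
Hence $\hat w_\lambda$ has squared distance $J$ from $V=\operatorname{span}(u_0,\dots,u_{k-1})$. By induction on $j$, each $g_j=\alpha w_j-u_j$ lies in $V$.

Now rotate the loss and the noise by an independent Haar-distributed orthogonal matrix $O$. Condition on the unrotated noise, and let $S$ be the reflection that fixes $V$ and negates $V^\perp$. The matrices $O$ and $OS$ have the same law and produce the same observed gradients. On the event above, their targets $O\hat w_\lambda$ and $OS\hat w_\lambda$ are $2\sqrt J$ apart. Every estimator therefore has mean squared error at least $(1-k^2/n)J$ on average over $O$. Let $n\to\infty$. ∎

Taking $n=2k^2$ loses only a factor of two in $J$. For a fixed $q$, one signal coordinate and one noise coordinate already give mean squared error $b(P_q)^2+\sum_j\sigma_j^2q_j^2$.

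In the next two lemmas, $0<\lambda<\alpha$, the domain $\Omega$ is as in Section 2, and $\theta=\theta(\Omega)$. We write $\nu_z$ for the harmonic measure of $\Omega$ seen from $z$. Lemma 2 is an integrated form of the two-constants theorem (Ransford, 1995).

**Lemma 2.** *Let $f$ be bounded and analytic on $\Omega\setminus E$, and continuous up to $\partial\Omega$. Let $K\ge1$, $0<\delta\le1$ and $\varepsilon>0$. Suppose that*
$$|f(-\lambda)|\ge\frac1K,\qquad\limsup_{t\to E}|f(t)|\le\varepsilon,\qquad\int|f|\,d\nu_{-\lambda}\le K\max\{1,\varepsilon/\delta\}.$$
*Then $\varepsilon\ge(2K^2)^{-1/(1-\theta)}\delta^\theta$.*

*Proof.* Let $\omega$ be the harmonic measure of $\Omega\setminus E$ seen from $-\lambda$, restricted to $\partial\Omega$. It has mass $\theta$, and $\omega\le\nu_{-\lambda}$ by domain monotonicity. Subharmonicity of $\log|f|$ and Jensen's inequality give
$$\log|f(-\lambda)|\le(1-\theta)\log\varepsilon+\int\log|f|\,d\omega\le(1-\theta)\log\varepsilon+\theta\log\Big(\frac1\theta\int|f|\,d\nu_{-\lambda}\Big).$$
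Since $\theta^{-\theta}\le2$, we obtain $\max\{\varepsilon^{1-\theta},\varepsilon\delta^{-\theta}\}\ge1/(2K^2)$. Either alternative implies the claim. ∎

**Lemma 3.** *Let $\Omega\setminus E$ be conformally equivalent to $\{1<|\zeta|<\varrho\}$, and let $0<\delta\le1$. There is a function $P$, analytic on $\Omega$, continuous on $\overline\Omega$ and real on the real axis, such that*
$$b(P)\le2\delta^\theta,\qquad\sup_\Omega|P|\le\frac{3\varrho\mu}{\operatorname{dist}(-\lambda,\partial\Omega)}\,\delta^{\theta-1}.$$

*Proof.* Let $\Phi$ be the conformal map onto the annulus that sends $E$ to the inner circle and has $\Phi(-\lambda)>0$. By uniqueness, $\Phi(\bar t)=\overline{\Phi(t)}$. The harmonic function defining $\theta$ is $\log|\Phi|/\log\varrho$, so $\Phi(-\lambda)=\varrho^\theta$.

The map $\Phi$ extends continuously to $\partial\Omega$ and to each side of the slit $E$. Its values on the two sides are conjugate numbers of modulus one. Therefore $T=\frac12(\Phi^n+\Phi^{-n})$ extends continuously, and hence analytically, across $E$. We have $|T|\le1$ on $E$, $|T|\le\varrho^n$ on $\Omega$, and $T(-\lambda)\ge\varrho^{n\theta}/2$.

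Choose the integer $n\ge0$ so that $1/\delta\le\varrho^n\le\varrho/\delta$. Then $\psi=T/T(-\lambda)$ satisfies $|\psi|\le2\delta^\theta$ on $E$ and $|\psi|\le2\varrho\delta^{\theta-1}$ on $\Omega$. Put
$$P(t)=-\mu\,\frac{1-\psi(t)}{t+\lambda}.$$
The singularity at $-\lambda$ is removable. On $E$,
$$|e_P|=\frac{t\mu|\psi|}{(t+\alpha)(t+\lambda)}\le|\psi|.$$
The bound on $|P|$ follows from the maximum principle. ∎

**Lemma 4.** *Let $\Omega$ be the stability region of method (1), and assume $E\subset\Omega$. The following hold with constants that depend only on $\alpha,\beta,\eta,\tau,\tau'$.*

1. *$\Omega$ is a symmetric Jordan domain with analytic boundary, and it contains $(-\alpha,\beta]$.*
2. *There is $\rho_0<1$ with $\max_E|R_j|\le C\rho_0^j$. The estimator $\sum_jq_ju_j$ has variance at most $C\sigma^2\|q\|_2^2$.*
3. *For finitely supported $q$, $\|\sum_jq_jR_j\|_{L^2(\partial\Omega)}\le C\|q\|_2$.*
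4. *If $Q$ is analytic on $\Omega$, continuous on $\overline\Omega$ and real on the real axis, then $Q=\sum_jq_jR_j$ on $\Omega$ for a real sequence with $\|q\|_2\le C\sup_\Omega|Q|$.*

*Proof.* Define
$$H(x)=-\frac{x-\tau}{\eta((1+\tau')x-\tau')},\qquad\Psi(x)=(x-1)H(x)-\alpha .$$
On $|x|\ge1$, the function $H$ is analytic, with modulus bounded above and away from zero. There, $D_t(x)=0$ is equivalent to $\Psi(x)=t$.

Let $x_1,x_2$ be the roots of $D_t$, and let $s=\tau'/(1+\tau')\le\tau$. Evaluating $D_t$ at $s$ gives
$$(x_1-s)(x_2-s)=(1-s)(\tau-s).$$
Thus $|x_1|\ge1$ forces $|x_2|\le\tau$. It follows that $\Psi$ is injective with nonzero derivative on $|x|\ge1$, and maps this set onto $\mathbb C\setminus\Omega$. By symmetry, $\Omega\cap\mathbb R$ is the interval between $\Psi(1)=-\alpha$ and $\Psi(-1)$. This proves part 1.

Taking generating functions in (1) gives $\sum_jg_jx^{-j}=(\Psi(x)+\alpha)\sum_jw_jx^{-j}$. Substituting the definition of $g_j$ yields
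$$\sum_jR_j(t)x^{-j-1}=\frac{H(x)}{\Psi(x)-t}=\frac{x-\tau}{D_t(x)}.\tag{4}$$
The same computation shows that the transfer function from $\xi$ to $u-\mathbb Eu$ is $-\Psi(x)/(\Psi(x)-t)$. Both functions have their poles at roots of $D_t$. For $t\in E$, these roots lie in a fixed compact subset of the open unit disc. By Cauchy's estimate, both coefficient sequences decay geometrically, uniformly on $E$. The coefficient of $\xi_i$ in $\sum_jq_ju_j$ thus has norm at most $C\sum_{j\ge i}|q_j|\rho_0^{j-i}$. Orthogonality of martingale differences and Young's convolution inequality prove part 2.

Write $q(x)=\sum_jq_jx^j$. For $t\in\Omega$, (4) gives
$$\sum_jq_jR_j(t)=\frac1{2\pi i}\oint_{|x|=1}\frac{q(x)H(x)}{\Psi(x)-t}\,dx.\tag{5}$$
This is the Cauchy integral of $(qH/\Psi')\circ\Psi^{-1}$ over $\partial\Omega$. On a smooth Jordan curve, the map from a density to the boundary values of its Cauchy integral is bounded on $L^2$ (Bell, 1992). Part 3 follows.

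For part 4, let $\phi=(Q\circ\Psi)\Psi'/H$ on the unit circle. With $\phi$ in place of $q$, the right side of (5) equals $Q(t)$ by Cauchy's formula. A negative power of $x$ contributes zero, because its integrand is analytic outside the circle and is $O(x^{-2})$. So we may take $q$ to be the nonnegative-frequency part of $\phi$. Its coefficients are real by symmetry, and $\|q\|_2\le\sup|\phi|$. ∎

## C. Proofs of the main results

### C.1. Proof of Theorem 1

Write $x=x_0-\eta t$, so that $R_j=x^j$ and $\Omega=\{|x|<1\}$. The assumptions give $x_0\ge\frac12$, and $x\in[0,x_0]$ for $t\in E$. With $q(x)=\sum_jq_jx^j$,
$$P_q(t)=P_q(0)-t\,q(x),\qquad P_q(0)=1-\alpha\sum_jq_j .\tag{6}$$

**Variance.** The measure $\nu_0$ has density $(1-x_0^2)/|x-x_0|^2$ with respect to normalized arc length on $|x|=1$. Since $|t|=|x-x_0|/\eta$ and $\delta^2=\sigma^2\eta^2/(1-x_0^2)$, Parseval's identity gives
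$$\sigma\|q\|_2=\delta\,\|t\,q(x)\|_{L^2(\nu_0)}.\tag{7}$$

The random part of $\sum_jq_ju_j$ is $-\sum_iA_i(\Sigma)\xi_i$, where
$$A_i(t)=q_i-\eta t\sum_{j>i}q_jx^{j-i-1}.\tag{8}$$
Now $\eta t\le1-x$, and an Abel mean is a convex combination of Cesàro means. Hence
$$\max_E|A_i|\le|q_i|+q_i^*,\qquad q_i^*=\sup_{n\ge1}\frac1n\sum_{j=i+1}^{i+n}|q_j|.$$
The maximal inequality of Hardy and Littlewood (1930) states that $\|q^*\|_2\le2\|q\|_2$. Together with (3), this gives
$$\Big(\mathbb E\Big\|\sum_jq_ju_j-\hat w_\lambda\Big\|^2\Big)^{1/2}\le b(P_q)+3\sigma\|q\|_2 .\tag{9}$$

**Adding regularization.** Let $\Delta=\lambda-\alpha>0$. Since $u_j=(w_{j+1}-x_0w_j)/\eta$, the infinite geometric average (2) equals $\sum_jq_j^\circ u_j$ with $q_j^\circ=(\eta\Delta/\lambda)\rho^{j+1}$. Summing the geometric series in (6) and (8) gives
$$P_{q^\circ}(t)=\frac\Delta{t+\lambda},\qquad A_i(t)=\frac{\lambda\,q_i^\circ}{t+\lambda},\qquad\|q^\circ\|_2=\frac1\lambda\sqrt{\frac{\eta\Delta}{2+\eta\Delta}} .$$
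So the bias is zero and the error is at most $\sigma\|q^\circ\|_2$. The iterates are uniformly bounded in $L^2$, so finite truncations approach this error uniformly over the class. This proves the upper bound in part 1.

By Lemma 1, there are finitely supported sequences $q^\sigma$ with
$$b(P_{q^\sigma})^2+\sigma^2\|q^\sigma\|_2^2\le M_\infty^2+\sigma^3.$$
As $\sigma\to0$, these sequences stay bounded in $\ell^2$, and $P_{q^\sigma}\to P_{q^\circ}$ pointwise on $(0,\beta]$. Take a subsequence along which $M_\infty/\sigma$ tends to its lower limit and $q^\sigma$ converges weakly to some $\bar q$.

By (6), $P_{q^\circ}(t)+t\,\bar q(x)$ is constant on $(0,\beta]$. Letting $t\to0$ shows that the constant is $P_{q^\circ}(0)$, so $\bar q=q^\circ$. Weak lower semicontinuity of the norm gives $\liminf M_\infty/\sigma\ge\|q^\circ\|_2$. This proves part 1.

**The exponent.** From now on $0<\lambda<\alpha$. The Möbius map
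$$y=\frac{x_0-x}{1-x_0x}=\frac t{\alpha(1+x_0)+x_0t}$$
sends $\Omega$ to the unit disc, $E$ to $[0,\ell]$, and $-\lambda$ to $-a$. Note that
$$\tfrac13\le\ell<1,\qquad\frac\lambda{2\alpha}\le a\le\frac\lambda\alpha .$$

The Schwarz–Christoffel map $\int_0^y(u(\ell-u)(1-\ell u))^{-1/2}du$ sends the upper half-plane to a rectangle. Its bottom side is the image of $[0,\ell]$, and its top side is the image of $[1/\ell,\infty]$. The reflection $y\mapsto1/\bar y$ exchanges these two intervals, so the unit semicircle goes to the horizontal midline. The imaginary part of the map, normalized and extended by reflection, is therefore the harmonic function that defines $\theta$. Hence $\theta=I(a)/I(1)$.

The identity $(u+\ell)(1+\ell u)=\ell(1+u)^2+(1-\ell)^2u$ writes the integrand of $I$ as $1/(\sqrt{\ell u}\,(1+u))$ times a factor that decreases on $[0,1]$ from $1$ to $2\sqrt\ell/(1+\ell)$. Therefore
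$$\frac4\pi\arctan\sqrt a\ \le\ \theta\ \le\ \frac{1+\ell}{2\sqrt\ell}\cdot\frac4\pi\arctan\sqrt a .$$
The left side is at least $\sqrt a$, and the right side is at most $\frac{8}{\sqrt3\,\pi}\sqrt a$. This gives the two numerical bounds.

As $\beta/\alpha\to\infty$, we have $x_0\to1$, $\ell\to1$ and $a\to\lambda/(2\alpha-\lambda)$. The identity $\cos(2\arctan\sqrt a)=(1-a)/(1+a)$ then gives the stated limit. This proves part 3.

We need one more estimate. The integrand of $I$ is at least $\frac12$ on $(0,1]$, and $I(1)\le2/\sqrt\ell$. Hence
$$1-\theta\ge\frac{(1-a)\sqrt\ell}4\ge\frac\mu{7\alpha}.\tag{10}$$

**Lower bound.** Fix $k$ and any $\varepsilon>M_k(\lambda)$. Lemma 1 gives $P=P_q$ with $b(P)\le\varepsilon$ and $\sigma\|q\|_2\le\varepsilon$. By (6) and (7),
$$\|P-P(0)\|_{L^2(\nu_0)}\le\varepsilon/\delta .$$

Let $v(t)=\sqrt{t/(t-\beta)}$, with positive real part on $\mathbb C\setminus E$. Define
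$$m(t)=\Big(\frac{v(t)}{v(t)+v_\lambda}\Big)^2,\qquad f(t)=m(t)\,\frac{\alpha\big((t+\lambda)P(t)+\mu\big)}{(t+2\alpha)^2}.\tag{11}$$
The factor $m$ keeps the constants uniform as $\lambda\to0$. It satisfies $|m|\le1$ and $m(-\lambda)=\frac14$. On $E$ the boundary values of $v$ are imaginary, so
$$|m(t)|=\frac{t(\lambda+\beta)}{\beta(t+\lambda)}\le\frac{2t}{t+\lambda}.$$
Consequently,
$$|f(-\lambda)|\ge\frac\mu{16\alpha},\qquad|f(t)|\le\frac{2\alpha(t+\alpha)}{(t+2\alpha)^2}\,b(P)\le\varepsilon\quad(t\in E).\tag{12}$$

On $\overline\Omega$ we have $\operatorname{Re}t\ge-\alpha$. So $|t+2\alpha|$ is at least each of $\alpha$, $|t|$ and $|t+\lambda|$, and
$$|f(t)|\le1+\frac{\alpha|P(t)|}{|t+2\alpha|}\le1+|P(t)|.\tag{13}$$

Harnack's inequality gives $\nu_z\le\frac{1+|y(z)|}{1-|y(z)|}\nu_0$. Since $y(\alpha)=1/(1+2x_0)\le\frac12$, we get $|P(\alpha)-P(0)|\le3\varepsilon/\delta$. The bias bound at $t=\alpha\in E$ gives $|P(\alpha)|\le1+2\varepsilon$. Hence $\int|f|\,d\nu_0\le2+6\varepsilon/\delta$. Harnack's inequality at $-\lambda$ now yields
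$$\int|f|\,d\nu_{-\lambda}\le\frac{2\alpha}\mu\Big(2+\frac{6\varepsilon}\delta\Big)\le\frac{16\alpha}\mu\max\{1,\varepsilon/\delta\}.$$
Apply Lemma 2 with $K=16\alpha/\mu$, and use (10). This gives $\varepsilon\ge c\delta^\theta$ with $c=(2K^2)^{-7\alpha/\mu}$, which is bounded below by an absolute constant when $\lambda\le\alpha/2$.

**Upper bound.** Since $\ell\ge\frac13$, monotonicity of the conformal modulus bounds $\varrho$ by an absolute constant. Also $\operatorname{dist}(-\lambda,\partial\Omega)=\mu$. Lemma 3 gives $P$ with
$$b(P)\le2\delta^\theta,\qquad\sup_\Omega|P|\le U:=3\varrho\delta^{\theta-1}.$$
Expand $(P(0)-P(t))/t=\sum_{j\ge0}q_jx^j$. The value $P(0)$ is the $\nu_0$-mean of $P$, so (7) gives $\|q\|_2\le U\delta/\sigma\le U\sqrt{\eta/\alpha}$.

It remains to truncate $q$ and to match the constant term in (6). Let $n=\lceil\log(e/\delta)/(\eta\alpha)\rceil$. Define $q'\in\mathbb R^{2n}$ by
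$$q_j'=q_j\quad(j<n),\qquad q_j'=Z/n\quad(n\le j<2n),$$
where $Z$ is chosen so that $P_{q'}(0)=P(0)$. Since $U\ge1$ and $n\eta\alpha\ge1$,
$$\alpha|Z|\le1+U+\alpha\sqrt n\,\|q\|_2\le3U\sqrt{n\eta\alpha}.$$
Thus $\|q'\|_2\le4U\sqrt{\eta/\alpha}$.

On $E$ we have $1-x^2\ge\eta\alpha$ and $tx^n\le\delta\,te^{-n\eta t}\le\alpha\delta$. By Cauchy–Schwarz,
$$|P_{q'}(t)-P(t)|=t\,\Big|\sum_{j\ge n}(q_j'-q_j)x^j\Big|\le\frac{tx^n\|q'-q\|_2}{\sqrt{1-x^2}}\le5U\delta .$$
Finally, $\sigma\sqrt{\eta/\alpha}\le\sqrt2\,\delta$. By (9), the signed average $\sum_{j<2n}q_j'u_j$ has error at most
$$2\delta^\theta+(5+12\sqrt2)\,U\delta\le C\delta^\theta .$$
This proves part 2. ∎

### C.2. Proof of Theorem 2

Here constants may depend on every parameter except $\sigma$ and $k$.

**Lower bound.** Let $\varepsilon>M_k(\lambda)$. Lemma 1 gives $P=P_q$ with $b(P)\le\varepsilon$ and $\|q\|_2\le\varepsilon/\sigma$. Since $P-P(0)=-t\sum_jq_jR_j$, Lemma 4 bounds both $\|P-P(0)\|_{L^2(\partial\Omega)}$ and $|P(\beta)-P(0)|$ by $C\varepsilon/\sigma$. The bias bound gives $|P(\beta)|\le C(1+\varepsilon)$. So $\|P\|_{L^2(\partial\Omega)}\le C(1+\varepsilon/\sigma)$.

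Put
$$f(t)=\frac{t\big((t+\lambda)P(t)+\mu\big)}{(\alpha+\beta)^2}.\tag{14}$$
Then $|f|\le\varepsilon$ on $E$, and $|f(-\lambda)|=\lambda\mu/(\alpha+\beta)^2$. Because $\partial\Omega$ is analytic, $\nu_{-\lambda}$ has bounded density with respect to arc length. Hence $\int|f|\,d\nu_{-\lambda}\le C(1+\varepsilon/\sigma)$. Lemma 2 with $\delta=\sigma$ gives $\varepsilon\ge c\sigma^\theta$.

**Upper bound.** Take $P$ from Lemma 3 with $\delta=\sigma$. By the maximum principle and Lemma 4,
$$\frac{P(0)-P(t)}t=\sum_jq_jR_j(t),\qquad\|q\|_2\le C\sigma^{\theta-1}.$$
Let $n\ge1$ be the smallest integer with $\rho_0^n\le\sigma$, and form $q'$ as in Section C.1. Then $|Z|\le C\sqrt n\,\sigma^{\theta-1}$, so $\|q'\|_2\le C\sigma^{\theta-1}$. On $E$,
$$|P_{q'}-P|\le C\rho_0^n\|q'-q\|_2\le C\sigma^\theta .$$
The bias is therefore $O(\sigma^\theta)$. By part 2 of Lemma 4, so is the standard deviation.

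**Polyak's method.** Let $\mathcal E_r$ be the interior of the ellipse
$$t=\frac\beta2-\frac\beta4\big(\zeta+\zeta^{-1}\big),\qquad|\zeta|=e^r .$$
This formula maps $1<|\zeta|<e^r$ conformally onto $\mathcal E_r\setminus E$, and it sends $e^{G(\lambda)}$ to $-\lambda$. Hence
$$\theta(\mathcal E_r)=G(\lambda)/r\qquad\text{for }r>G(\lambda).\tag{15}$$
With Polyak's tuning, $(1+\tau)/\eta=\alpha+\beta/2$, $\sqrt\tau/\eta=\beta/4$ and $\sqrt\tau=e^{-G(\alpha)}$. So $\Psi(x)$ is the map above with $\zeta=x/\sqrt\tau$, and $\Omega=\mathcal E_{G(\alpha)}$. Part 2 follows from (15).

**Nesterov's method.** Here $D_t(x)=x^2-\eta(\beta-t)((1+\tau)x-\tau)$, with $v_\alpha=\sqrt{\eta\alpha}$ and $\eta\beta=1-v_\alpha^2$. Comparing sums and products shows that its roots are
$$x=\frac{1-v_\alpha}{1\pm v},\qquad v=\sqrt{\frac t{t-\beta}} .$$
Thus $E\subset\Omega$, and $v$ maps $\Omega\setminus E$ conformally onto $\{\operatorname{Re}v>0,\ |1-v|>1-v_\alpha\}$.

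The points $\pm\chi$ are symmetric in the imaginary axis. They are also symmetric in the circle $|1-v|=1-v_\alpha$, because $1-\chi^2=(1-v_\alpha)^2$, and $\chi$ lies inside this circle. So $\log|(v+\chi)/(v-\chi)|$ is harmonic on the domain, zero on the axis and constant on the circle. Dividing its value at $v_\lambda$ by its value at the boundary point $v_\alpha$ proves part 3.

As $\beta/\alpha\to\infty$, both $v_\alpha$ and $v_\alpha/\chi$ tend to zero, while $v_\lambda/v_\alpha\to\sqrt{\lambda/\alpha}$. This gives the two limits. ∎

### C.3. Proof of Theorem 3

Let $\varepsilon>M_k(\lambda)$, and take $P=P_q$ from Lemma 1. Then $b(P)\le\varepsilon$, and by Cauchy–Schwarz,
$$\|q\|_1\le\Big(\sum_jB_j\Big)^{1/2}\Big(\sum_j\frac{q_j^2}{B_j}\Big)^{1/2}\le\frac{\varepsilon\sqrt N}\sigma .\tag{16}$$

**Schedules.** Here $R_j(t)=\prod_{i<j}(1-\eta_i(t+\alpha))$. Each factor is a convex combination of $1$ and $1-\eta(t+\alpha)$. So $|R_j|\le1$ on the closed disc $\overline\Omega$ of Theorem 1, and there
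$$|P(t)|\le1+(\alpha+|t|)\|q\|_1 .$$
Define $f$ by (11). The bounds (12) and (13) still hold. With $\delta_N=\sigma/(\alpha\sqrt N)\le1$, (13) and (16) give $|f|\le2+2\varepsilon/\delta_N$ on $\partial\Omega$. Lemma 2 with $K=16\alpha/\mu$ gives $\varepsilon\ge c\delta_N^\theta$.

**General linear methods.** The noise-free iterates are $W_j(\Sigma)w_*$, where
$$W_j(t)=\frac{t(1-R_j(t))}{t+\alpha}$$
is a polynomial of degree at most $j$. Applied to one-dimensional losses, the hypothesis gives $\max_E|W_{j+1}-W_j|\le K_0e^{-rj}$.

Put $r'=G(\lambda)/\vartheta\in(G(\lambda),r)$. By Bernstein's inequality, a polynomial of degree at most $n$ that is bounded by $1$ on $E$ is bounded by $e^{nr'}$ on $\overline{\mathcal E_{r'}}$. Summing the increments gives
$$|W_j|\le\frac{K_0e^{r'}}{1-e^{r'-r}}\quad\text{on }\overline{\mathcal E_{r'}},\text{ for all }j.$$
So $tR_j=t-(t+\alpha)W_j$ is also uniformly bounded there. By (16), $|P|\le C(1+\varepsilon\sqrt N)$ on this set. Apply Lemma 2 to the function (14), with $\Omega=\mathcal E_{r'}$ and $\delta=N^{-1/2}$. By (15) the exponent is $\vartheta$, so $\varepsilon\ge cN^{-\vartheta/2}$.

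**Attainment.** Take $k=\lceil C\log N\rceil$ steps with $C$ large enough, each with batch size $\lfloor N/k\rfloor$. The noise level per step is $\Theta(\sqrt{\log N/N})$, and the horizon conditions of Theorems 1 and 2 hold for large $N$. Those theorems give the two upper bounds.

Finally, for Polyak's method both roots of $D_t$ have modulus $e^{-G(\alpha)}$ for every $t\in E$. Its noise-free increments are therefore $O((j+1)e^{-G(\alpha)j})$, so it meets the hypothesis for every $r<G(\alpha)$. ∎
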